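\documentclass[envcountsect, envcountsame]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\vbl}{\ensuremath{{\rm vbl}}}
\newcommand{\dom}{\ensuremath{{\rm dom}}}
\newcommand{\wt}{\ensuremath{{\rm wt}}}
\newcommand{\E}{\ensuremath{\mathbb{E}}}
\newcommand{\cA}{\ensuremath{\mathcal{A}}}
\newcommand{\cB}{\ensuremath{\mathcal{B}}}
\newcommand{\cS}{\ensuremath{\mathcal{S}}}

\begin{document}
\pagestyle{headings}
\title{Sherali--Adams Refutations of Linear CNF Formulas Are Doubly Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  A CNF formula is {\em linear} if no two of its clauses share more
  than one variable. We prove that, for all sufficiently large $k$,
  every Sherali--Adams refutation of a linear $k$-CNF formula has at
  least
  $$2^{\lfloor 2^{k/10000} \rfloor}$$
  terms. Nothing is assumed about the number of variables or clauses,
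  about expansion, or about the degree and the coefficients of the
  refutation. Apart from the constant $10000$, the bound is best
  possible. The same bound holds for Nullstellensatz refutations over
  every field, and a doubly exponential bound for general resolution
  follows as a special case. The proof runs the Moser--Tardos algorithm
  with negative probabilities.
\end{abstract}

\section{Introduction}

Suppose somebody hands you an unsatisfiable $k$-CNF formula. How long
will it take to convince you that it really is unsatisfiable? If it
consists of all $2^k$ clauses over the same $k$ variables, a table with
$2^k$ rows does the job. If it is sparse and random, none of the usual
arguments is short, and the reason is expansion: few clauses always
involve many variables. Now suppose all you know is that the formula is
{\em linear}, meaning that two clauses never share more than one
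variable. This is much weaker than expansion. A variable may occur in
arbitrarily many clauses, and the formula may be full of small dense
pieces such as affine planes. Can a clever designer use this freedom to
build a linear formula with a short refutation?\\

Unsatisfiable linear $k$-CNF formulas exist for every $k$. Porschen,
Speckenmeyer and Zhao~\cite{PSZ09} constructed examples of tower-like
size. Scheder~\cite{Sch08} showed that the smallest ones have $4^k$
clauses, up to a polynomial factor, just like the smallest
non-$2$-colorable linear hypergraphs studied by Erd\H{o}s and
Lov\'asz~\cite{EL75}. His formulas are random, and he asked for an
explicit construction. To explain why this is difficult, he later proved
that every {\em treelike} resolution refutation of a linear $k$-CNF
formula has at least $2^{2^{k/2-1}}$ leaves, and he suspected a doubly
exponential bound for general resolution too~\cite{Sch10}. This is the
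earlier work closest to ours.\\

Resolution cannot count, however, and counting is the first thing our
designer would try. The pigeonhole principle, for example, is hard for
resolution~\cite{Hak85} and has a two-line proof by double counting. The
standard formalization of such arguments is the Sherali--Adams
system~\cite{SA90}, in which one adds up local inequalities with real
weights. It simulates resolution~\cite{DMR09}, and even resolution
proofs with cycles~\cite{AL23}. We show that counting does not help: for
large $k$, {\em every} unsatisfiable linear $k$-CNF formula is doubly
exponentially hard for Sherali--Adams.\\

The usual way to bound the size of a refutation is to bound its degree,
and then to apply either a size-degree trade-off~\cite{BW01,AH19} or a
random restriction. Neither works here. The trade-offs need the degree to
exceed the square root of the number of variables, which we do not
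control. And if the formula is dense enough, a random restriction
falsifies some of its clauses outright. Raz~\cite{Raz04} and
Razborov~\cite{Razb04} overcame similar obstacles for resolution proofs
of the weak pigeonhole principle. For Sherali--Adams, de Rezende,
Potechin and Risse~\cite{dRPR23} obtained size bounds for clique formulas
from an approximately nonnegative measure, provided that the coefficients
are bounded. That proviso matters, since with small coefficients
Sherali--Adams does not even simulate resolution~\cite{GHJ22}. We also
begin with an approximately nonnegative measure, but then remove the
error.

\subsection{Notation and Terminology}

A clause $C$ is a set of literals over distinct variables, and $\vbl(C)$
is the set of these variables. A $k$-CNF formula is a finite set of
clauses with exactly $k$ literals each. A {\em term} is a partial
assignment $\alpha$, with domain $\dom(\alpha)$ and size
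$|\alpha|=|\dom(\alpha)|$. We identify $\alpha$ with the function on
total assignments that is $1$ on the extensions of $\alpha$ and $0$
elsewhere. Thus the empty term is the constant $1$. A term {\em
satisfies} $C$ if it makes some literal of $C$ true, and {\em falsifies}
$C$ if it makes all of them false. We write $[C]$ for the term with domain
$\vbl(C)$ that falsifies $C$.\\

A {\em Sherali--Adams refutation} of $F$ of size $s$ is an identity of
functions
\begin{equation}
  a_1\alpha_1+\dots+a_s\alpha_s=-1\ , \label{eq-sa}
\end{equation}
where the $\alpha_i$ are terms, the $a_i$ are real numbers, and
$a_i\geq 0$ unless $\alpha_i$ falsifies a clause of $F$. On a satisfying
assignment the left side would be nonnegative. This is the strong version
of the system: negated variables are allowed in terms, the Boolean axioms
are free, and coefficients do not count towards the size. A {\em
Nullstellensatz refutation} over a field is an identity (\ref{eq-sa}) over
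that field in which every $\alpha_i$ falsifies a clause.\\

Throughout the paper, $k$ is larger than some absolute constant and
$$ r:=\lfloor 2^{k/10000}\rfloor\ . $$
In particular $k\leq r$. Given a linear formula whose clauses have at
most $k$ literals, and a set $T$ of variables, let $T^+$ consist of $T$
and the variables of all clauses with at least two variables in $T$. Two
variables determine a clause, so there are at most $|T|^2/2$ such clauses,
and $|T^+|\leq r|T|^2$.

We use two instances of Hoeffding's inequality for a uniformly random
assignment.
\begin{itemize}
\item[(H1)] Let $k/5\leq j\leq k$. Given between $7j/8-1$ and $j$
  literals over distinct variables, the probability that at most $j/4$ of
  them are true is at most $e^{-j/15}$.
\item[(H2)] The assignment disagrees with a given term $\alpha$ on at
  most $|\alpha|/4$ variables with probability at most $e^{-|\alpha|/8}$.
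\end{itemize}

\subsection{Results}

Our main result says that fewer than $2^r$ terms cannot tell a linear
formula from one that has a probability distribution on satisfying
assignments.

\begin{theorem}\label{main-result}
  Let $k$ be sufficiently large, let $F$ be a linear $k$-CNF formula, and
  let $\cA$ be a set of fewer than $2^r$ terms. There is a linear
  functional $\mu$ on the real functions of assignments such that
  $\mu(1)=1$ and $\mu(\alpha)\geq 0$ for all $\alpha\in\cA$, with
  equality whenever $\alpha$ falsifies a clause of $F$. Consequently,
  every Sherali--Adams refutation of $F$ has size at least $2^r$.
\end{theorem}

The last sentence follows by applying $\mu$ to (\ref{eq-sa}). For an upper
bound, take the unsatisfiable formula of~\cite{Sch08}, which has
$n=O(k^42^k)$ variables. Summing all $2^n$ total assignments with
coefficient $-1$ refutes it. Thus the smallest size of a Sherali--Adams
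refutation of any linear $k$-CNF formula is $2^{2^{\Theta(k)}}$. The first
half of our proof also gives an algebraic counterpart.

\begin{theorem}\label{thm-ns}
  For sufficiently large $k$ and over every field, every Nullstellensatz
  refutation of a linear $k$-CNF formula has size at least $2^r$.
\end{theorem}

\begin{corollary}\label{cor}
  The following hold for sufficiently large $k$.
  \begin{itemize}
  \item[(i)] Every resolution refutation of a linear $k$-CNF formula has
    at least $2^{r/3}$ clauses.
  \item[(ii)] Let $F$ be a linear $k$-CNF formula over $n$ variables, and
    let $t\log_2(2n+1)<r$. There are probability distributions $\pi_S$ on
    $\{0,1\}^S$, one for each set $S$ of at most $t$ variables, that have
    consistent marginals and never falsify a clause of $F$.
  \item[(iii)] Take a linear hypergraph whose edges have at least $2k$
    vertices, and express that it is $2$-colorable by one positive and one
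    negative clause for each edge. Every Sherali--Adams refutation of this
    formula has size at least $2^r$.
  \end{itemize}
\end{corollary}

Part (i) is the statement suspected in~\cite{Sch10}. Part (ii) can be read
as a local lemma that has no condition on the number of occurrences of a
variable, and yields a locally consistent solution in place of a real one.
Part (iii) applies to the Hales--Jewett theorem~\cite{HJ63} over an
alphabet of $2k$ letters, however large one takes the dimension.\\

Let us say where the ingredients come from. Section~\ref{section-signed}
uses the resampling table and the counting of witnesses from Moser and
Tardos~\cite{MT10}, and treats nearly falsified clauses separately, as
Beck~\cite{Beck91} does. Section~\ref{section-lower} uses a closure in the
spirit of Alekhnovich and Razborov~\cite{AR03}, and a potential function of
the kind introduced by Erd\H{o}s and Selfridge~\cite{ES73}. The two main
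additional ideas are a signed resampling step that no single variable can
detect, and a way of cancelling the errors of many approximate functionals
against each other.

\section{An Approximate Solution}
\label{section-signed}

We first construct a functional that is exact on falsifying terms but may
be slightly negative on the others.

\begin{proposition}\label{prop-approx}
  Let $k/5\leq j\leq k$, and let $F$ be a linear $j$-CNF formula. Let
  $\cS$ be a family of sets of at most $r^{25}$ variables, and let $\cB$ be
  a family of terms of size greater than $r^8$, with
  $|\cS|+|\cB|\leq 2^r$. Put $\delta:=4^{-r}$. There is a linear functional
  $\mu$ such that
  \begin{itemize}
  \item[(a)] $\mu(1)\geq 1-\delta$;
  \item[(b)] $\mu(\alpha)=0$ if $\alpha\in\cB$, and also if
    $\dom(\alpha)\in\cS$ and $\alpha$ falsifies a clause;
  \item[(c)] $\mu(\alpha)\geq-\delta$ if $\dom(\alpha)$ is contained in a
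    member of $\cS$.
  \end{itemize}
\end{proposition}

\subsection{Signed Resampling}

The Moser--Tardos algorithm repairs a false clause by resampling its
variables. A variable that lies in very many clauses is then changed over
and over. We use a signed mixture of resamplings, chosen so that each
single variable appears not to change at all.\\

List the clauses of $F$ in some order, and repeat this list for $r$ {\em
rounds}. This gives a sequence $C_1,\dots,C_J$, whose indices we call {\em
slots}. A {\em table} consists of a total assignment $\beta$ and, for each
slot $t$, an assignment $y_t$ to $\vbl(C_t)$. We choose all these bits
independently and uniformly.

For an assignment $x$ and a set $K\subseteq\vbl(C_t)$ with $|K|\leq 1$, let
$x^{t,K}$ be $x$ with the variables in $\vbl(C_t)\setminus K$ overwritten
by $y_t$. Put $w(K):=1$ if $|K|=1$ and $w(\emptyset):=-(j-1)$. Define a
linear operator $D_t$ by
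$$
(D_tf)(x):=[C_t](x)\cdot\Big(\sum_{|K|\leq 1}w(K)\,f(x^{t,K})-f(x)\Big)\ .
$$
If $f$ depends on at most one variable of $C_t$, then $j-1$ of the
singletons $K$ cancel against $K=\emptyset$, and the remaining one
contributes $f(x)$. Hence
\begin{equation}
  D_tf=0\quad\mbox{if $f$ depends on at most one variable of $C_t$.}
  \label{eq-invisible}
\end{equation}

Let $M:=r^6$. For a set of slots $E=\{t_1>\dots>t_s\}$ and for
$0\leq t\leq J$ define
$$
\Lambda_E(f):=(D_{t_s}\cdots D_{t_1}f)(\beta)\ ,\qquad
\Lambda_t(f):=\sum_{E\subseteq\{1,\dots,t\},\ |E|\leq M}\Lambda_E(f)\ ,
$$
and put $\Lambda:=\Lambda_J$. By (\ref{eq-invisible}), $\Lambda(1)=1$.
Moreover, $\Lambda(f)$ is an integer combination of values of $f$ at
assignments within Hamming distance $jM\leq r^7$ of $\beta$.

\subsection{Traces}

An {\em event} is either an {\em inspection} of a clause, or a {\em
resampling} $(t,K)$ of the clause $C_t$. Applying an inspection to an
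assignment $x$ leaves it unchanged, and applying $(t,K)$ turns it into
$x^{t,K}$. A {\em trace from} a set $S$ of variables is a sequence of
events $e_1,\dots,e_s$ such that
\begin{itemize}
\item the clause of each $e_i$ has at least two variables that lie in $S$
  or in the clauses of $e_1,\dots,e_{i-1}$;
\item the slots of the resamplings are strictly decreasing;
\item no clause is inspected more than $r+1$ times.
\end{itemize}
A trace is run backwards: we start with $\beta$ and apply
$e_s,e_{s-1},\dots,e_1$. It is {\em realized} if the clause of each event
has at most $j/4$ true literals in the assignment to which that event is
applied.

\begin{lemma}\label{lemma-traces}
  Let $|S|\leq r^{25}$. With probability at least $1-8^{-r}$, every
  realized trace from $S$ of length at most $r^7$ has length less than $M$
  and contains fewer than $r$ resamplings.
\end{lemma}

\begin{proof}
  Go through a trace from left to right, and let $U$ be the set of
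  variables in the clauses of the fresh events found so far. Call the next
  event {\em fresh} if it is a resampling, or if its clause has at most
  $j/8$ variables in $U$. The clause of any other event has two variables
  in $U$. A trace with $q$ fresh events therefore has length at most
  $q+(r+1)(jq)^2/2$, which is less than $M$ if $q<r$. It remains to rule
  out realized traces with $r\leq q\leq r^7$.

  We count the possible sequences of fresh events. At any point, the
  variables of all previous events lie in $U^+$, so the next clause has two
  variables in $(S\cup U)^+$. Since $|S\cup U|\leq r^{26}$, this set has at
  most $r^{53}$ elements, and there are at most $r^{106}$ choices for the
  clause. Each clause has at most $1+r(j+1)\leq r^3$ events. Hence there
  are at most $r^{109q}$ sequences of $q$ fresh events.

  Fix such a sequence. It contains all the resamplings, so it determines
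  which bit of the table each of its events sees in each variable. Let a
  resampling {\em own} the variables it overwrites, and let a fresh
  inspection own the variables of its clause that were outside $U$. Each
  fresh event owns at least $7j/8$ variables. Suppose $e_i$ and $e_{i'}$
  both own $v$, where $i<i'$. Then $e_{i'}$ cannot be an inspection, so it
  overwrites $v$ after seeing it and before $e_i$ is applied. Thus the two
  events see different bits of the table in $v$. So all bits seen in owned
  variables are distinct. By (H1), the probability that some trace with
  these fresh events is realized is at most $e^{-jq/15}$.

  Finally $r^{109}e^{-j/15}\leq r^{109}e^{-k/75}\leq 1/16$, and
  $\sum_{q\geq r}16^{-q}\leq 8^{-r}$.
  \qed
\end{proof}

Call the table {\em good} if the conclusion of Lemma~\ref{lemma-traces}
holds for all $S\in\cS$, and $\beta$ disagrees with each term of $\cB$ on
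more than $r^7$ variables. By the lemma and (H2), the table is bad with
probability at most $2^r8^{-r}=\delta$. Our functional is
$$ \mu(f):=\E\big[\,{\bf 1}_{\rm good}\cdot\Lambda(f)\,\big]\ . $$
It satisfies (a), and $\Lambda(\alpha)=0$ for every good table and every
$\alpha\in\cB$.

\subsection{Expanding a Term}

Fix a term $\alpha$ with $S:=\dom(\alpha)\in\cS$. We compute
$\Lambda(\alpha)$ by a tree. Call a clause {\em critical} for a term
$\gamma$ if $\gamma$ does not satisfy it and leaves at most $j/4$ of its
variables unassigned. Call $\gamma$ {\em safe} if it has no critical
clause. Let $\gamma^C$ be the term that falsifies $C$ and equals $\gamma$
outside $\vbl(C)$.

A node of the tree is a triple $(t,\gamma,\tau)$, where $0\leq t\leq J$,
$\gamma$ is a term and $\tau$ is a sequence of events. The root is
$(J,\alpha,\emptyset)$. Every edge carries a {\em factor}, which is $1$
unless stated otherwise. At a node we use the first rule that applies.
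\begin{enumerate}
\item If $\tau$ has length $M$, the node is an {\em overflow leaf}.
\item If some critical clause has an unassigned variable, let $C$ be the
  first one. For each extension $\gamma'$ of $\gamma$ to
  $\dom(\gamma)\cup\vbl(C)$ there is a child $(t,\gamma',\tau')$, where
  $\tau'$ is $\tau$ followed by an inspection of $C$.
\item If $t=0$, the node is a {\em final leaf}.
\item If $C_t$ has at most one variable in $\dom(\gamma)$, the only child
  is $(t-1,\gamma,\tau)$.
\item Otherwise, with $C:=C_t$, the children are as follows.
  \begin{itemize}
  \item[(a)] If $\gamma$ does not falsify $C$, there is a child
    $(t-1,\gamma,\tau)$.
  \item[(b)] If $\gamma$ neither satisfies nor falsifies $C$, there is a
    child $(t-1,\gamma^C,\tau')$ with factor $-1$, where $\tau'$ is $\tau$
    followed by an inspection of $C$.
  \item[(c)] For each $K$ there is a child $(t-1,\gamma^C,\tau')$ with
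    factor $w(K)I_K$, where $\tau'$ is $\tau$ followed by $(t,K)$. Here
    $I_K=1$ if $y_t$ agrees with $\gamma$ on
    $(\dom(\gamma)\cap\vbl(C))\setminus K$ and $\gamma$ does not make a
    literal of $C$ with its variable in $K$ true. Otherwise $I_K=0$.
  \end{itemize}
\end{enumerate}
The edges in 5(b) and 5(c) are called {\em rare}. The {\em weight}
$\wt(u)$ of a node $u$ is the product of the factors on the path to it.
The table influences only the factors, not the shape of the tree.

At every node, $\tau$ is a trace from $S$, because Rule~2 is used at most
once per clause and Rule~5 at most once per slot. Also $\dom(\gamma)$
consists of $S$ and the variables of the clauses in $\tau$, so
$|\gamma|\leq r^{26}$.

Note that $[C](x)\,\gamma(x^{t,K})=I_K\gamma^C(x)$, and that $[C]\gamma$
equals $0$, $\gamma$ or $\gamma^C$ according as $\gamma$ satisfies $C$,
falsifies it, or does neither. So if we add up the terms of the children,
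each multiplied by its factor, we get $\gamma$ in Rule~2 and
$\gamma+D_t\gamma$ in Rules~4 and~5.

\begin{lemma}\label{lemma-tree}
  For a good table,
  $$ \Lambda(\alpha)=\sum_{u=(0,\gamma,\tau)\ {\rm final}}\wt(u)\,\gamma(\beta)\ , $$
  and a final leaf whose trace has $r$ or more resamplings contributes $0$.
\end{lemma}

\begin{proof}
  We claim the following. Let $(t,\gamma,\tau)$ be a node of nonzero
  weight, and let $E\subseteq\{1,\dots,t\}$ satisfy $|E|\leq M+1$ and
  $\Lambda_E(\gamma)\neq 0$. Then $|\tau|+|E|<M$, and $\tau$ has fewer than
  $r$ resamplings.

  To see this, multiply out the operators in $\Lambda_E(\gamma)$ and pick
  a nonzero summand. It selects one event for each slot of $E$: a
  resampling, or an inspection if the summand uses $-f(x)$. Append these
  events to $\tau$, in decreasing order of their slots. By
  (\ref{eq-invisible}), each appended clause has two variables in
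  $\dom(\gamma)$ or in the clauses appended before it. So we obtain a trace
  from $S$, of length at most $2M+1\leq r^7$.

  Now run this trace. Since the summand is nonzero, each appended event
  sees its clause false, and after these events the assignment extends
  $\gamma$. Continue along the path from our node to the root. Suppose an
  edge of nonzero factor carries an event, and the current assignment
  extends the term of the child. By the rules, the clause of the event then
  has at most $j/4$ true literals, and after the event the assignment
  extends the term of the parent. An edge without an event does not change
  the term. Thus the trace is realized, and the claim follows because the
  table is good.

  By the claim, $\Lambda_t(\gamma)=0$ at overflow leaves of nonzero weight.
  At a node of nonzero weight with $t\geq 1$, the claim also gives
  $\Lambda_{E\cup\{t\}}(\gamma)=0$ whenever $E\subseteq\{1,\dots,t-1\}$ has
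  size $M$, and therefore
  $\Lambda_t(\gamma)=\Lambda_{t-1}(\gamma+D_t\gamma)$. So at each inner
  node, $\wt\cdot\Lambda_t(\gamma)$ is the sum of the same quantity over
  the children. Since $\Lambda_0(\gamma)=\gamma(\beta)$, this proves the
  formula. The last assertion is the claim for $E=\emptyset$.
  \qed
\end{proof}

\textbf{Proof of Proposition~\ref{prop-approx}.}
Starting at the root, follow Rule~2 for as long as it is used. Call the
nodes where this ends {\em top nodes}. They have weight $1$, and their
terms are pairwise contradictory extensions of $\alpha$. A top node is an
overflow leaf, or its term falsifies a clause, or its term is safe.

Suppose the term of a top node falsifies a clause. Then so does every term
below it, since terms only grow, except at a resampling, which produces a
falsifying term $\gamma^C$. A path to a final leaf must contain a
resampling in every round. Otherwise a clause that is falsified at the
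beginning of the round is still falsified at its slot, where Rule~5 offers
only resamplings. By Lemma~\ref{lemma-tree}, such a top node contributes
nothing. In particular, if $\alpha$ itself falsifies a clause, then
$\Lambda(\alpha)=0$ for every good table. This completes the proof of (b).\\

For (c), define the {\em mass} of a node $u$ with term $\gamma$ to be
$2^{-|\gamma|}\,\E|\wt(u)|$. For a final leaf, this is the expected
absolute value of its contribution. The children of a node along edges
that are not rare have total mass at most that of the node.

Now consider the rare edges. In 5(b) the clause is not critical, so
$\gamma^C$ assigns more than $j/4$ new variables. In 5(c), if $\gamma$
assigns $i$ variables of $C$, then $\gamma^C$ assigns $j-i$ new ones and
$\Pr[I_K=1]\leq 2^{1-i}$. Moreover $I_K$ is independent of the factors
above it, which involve other slots. Since $\sum_K|w(K)|<2j$, the rare
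children of a node have at most a fraction
$$ \eta:=2^{-j/4}+4j2^{-j} $$
of its mass.

From a node $u$ of positive mass, walk down at random along edges that are
not rare, so that each node is visited with probability equal to its mass
divided by that of $u$. All terms have size at most $r^{26}$, so any path
uses Rule~5 at most $r\cdot r^{52}$ times. Hence the rare children
branching off from these walks have at most a fraction
$r^{53}\eta\leq 1/3$ of the mass of $u$. By induction, the final leaves
reached from $u$ through exactly $s$ rare edges have at most a fraction
$3^{-s}$ of its mass.

Let $\Gamma(\alpha)$ be the set of safe terms at top nodes that are not
overflow leaves. From the node of $\gamma\in\Gamma(\alpha)$ there is just
one maximal path without rare edges. It ends in a final leaf with term
$\gamma$ and weight $1$. The other final leaves below that node have total
mass at most $2^{-|\gamma|}\sum_{s\geq 1}3^{-s}=2^{-|\gamma|-1}$.
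Therefore
$$
\mu(\alpha)\geq\sum_{\gamma\in\Gamma(\alpha)}
\Big(\Pr[\mbox{good},\ \gamma(\beta)=1]-2^{-|\gamma|-1}\Big)
\geq-\Pr[\mbox{bad},\ \alpha(\beta)=1]\ .
$$
A term whose domain is contained in $S$ is the sum of its extensions to
$S$. Adding up the last inequality over these extensions gives (c).
$\hfill\Box$\\

\textbf{Proof of Theorem~\ref{thm-ns}.}
Suppose a Nullstellensatz refutation has fewer than $2^r$ terms. Take
$j=k$, put the terms of size greater than $r^8$ into $\cB$, and put the
domains of the others into $\cS$. Fix a good table. We have seen that
$\Lambda$ vanishes on all terms of the refutation and that $\Lambda(1)=1$.
As an integer combination of point evaluations, $\Lambda$ makes sense over
every field. Applying it to (\ref{eq-sa}) gives $0=-1$.
$\hfill\Box$

\section{The Lower Bound}
\label{section-lower}

A refutation can exploit the error $\delta$ by using huge coefficients.
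Our plan is to single out some terms of $\cA$ as {\em alive}. For each of
them we apply Proposition~\ref{prop-approx} to a restriction of the formula
that makes this term true. The resulting functional is almost $1$ on its
own term, at least $-\delta$ on all terms, and exactly $0$ on terms that
are not alive. The sum of these functionals is then nonnegative. The
difficulty is that the set of alive terms must be closed: whatever one of
these functionals can reach has to be alive too.

\subsection{A Reference Assignment}

Let $F$ and $\cA$ be as in Theorem~\ref{main-result}. Add the empty term
to $\cA$, so that $|\cA|\leq 2^r$. In this section $T^+$ always refers to
$F$. Put
$$ h:=r^9\ ,\qquad W:=r^{11}\ ,\qquad \kappa:=\lceil k/4\rceil\ . $$
For a set $Y$ of variables let
$$ \Phi(Y):=\sum_{\alpha\in\cA,\ |\alpha|\leq 8W}2^{|\dom(\alpha)\cap Y|/h}\ , $$
and let $\Phi_v(Y)$ be the same sum restricted to the terms with
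$v\in\dom(\alpha)$. Call $Y$ {\em light} if $\Phi(Y')\leq 2^r(1+2|Y'|)$
for all $Y'\subseteq Y$. Subsets of light sets are light, and the empty set
is light.\\

Let $b$ be a total assignment. Call a clause of $F$ {\em weak} if $b$
satisfies fewer than $\kappa$ of its literals. For $\alpha\in\cA$ let
$O(\alpha)$ be the set of variables on which $\alpha$ disagrees with $b$.
Call $\alpha$ {\em admissible} if $|\alpha|\leq W$ and $O(\alpha)$ is
light. For admissible $\alpha$ put
$$ H(\alpha):=\{v \mid \Phi_v(O(\alpha))>2^r\}\ . $$
Since $\sum_v\Phi_v(O(\alpha))\leq 8W\Phi(O(\alpha))\leq 8W2^r(1+2W)$, we
have $|H(\alpha)|\leq r^{23}$.

We also define a set $X(\alpha)$. Start with $X=\emptyset$. As long as some
weak clause that has not yet been picked has two variables in
$(\dom(\alpha)\cup H(\alpha)\cup X)^+$, pick the first such clause and add
its variables to $X$. Let $X(\alpha)$ be the result, and put
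$$ A(\alpha):=\dom(\alpha)\cup H(\alpha)\cup X(\alpha)\ . $$
By construction,
\begin{equation}
  \mbox{a weak clause with two variables in $A(\alpha)^+$ has all its
  variables in $X(\alpha)$.} \label{eq-closed}
\end{equation}

\begin{lemma}\label{lemma-reference}
  There is an assignment $b$ such that
  \begin{itemize}
  \item[(i)] $|O(\alpha)|\geq|\alpha|/4$ for all $\alpha\in\cA$ with
    $|\alpha|\geq W$;
  \item[(ii)] $|X(\alpha)|\leq r^6$ for all admissible $\alpha$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Choose $b$ uniformly at random, and fix $\alpha\in\cA$. By (H2), (i)
  fails for $\alpha$ with probability at most $8^{-r}$.

  For (ii) we may assume $|\alpha|\leq W$. Call a picked clause {\em fresh}
  if it has at most $k/8$ variables in the set $U$ of variables of the
  earlier fresh clauses. Then $X\subseteq U^+$ at all times. If there are
  fewer than $2r$ fresh clauses, then $|X(\alpha)|\leq r(2rk)^2\leq r^6$.
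  Otherwise consider the first $2r$ of them. Either at least $r$ of these
  have two variables in $\dom(\alpha)$, or at least $r$ have at most one.

  In the first case there is a sequence of $r$ weak clauses, each with two
  variables in $\dom(\alpha)$ and with at least $7k/8$ variables outside
  its predecessors. There are at most $W^{2r}$ candidate sequences. By
  (H1), this case has probability at most $(W^2e^{-k/15})^r\leq 8^{-r}$.

  For the second case, condition on the values of $b$ on $\dom(\alpha)$.
  They determine $O(\alpha)$, whether $\alpha$ is admissible, and
  $H(\alpha)$. Each fresh clause has two variables in $(T^+)^+$, where
  $T=\dom(\alpha)\cup H(\alpha)\cup U$. As $|T|\leq r^{24}$, that set has
  at most $r^{99}$ elements. So there are at most $(r^{198})^{2r}$
  candidates for the sequence of the first $2r$ fresh clauses. In a
  candidate for this case, $r$ of the clauses have at least $7k/8-1$
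  variables outside $\dom(\alpha)$ and outside their predecessors. By (H1),
  this case has probability at most $(r^{396}e^{-k/15})^r\leq 8^{-r}$.

  The total probability of failure is at most $2^r\cdot 3\cdot 8^{-r}<1$.
  \qed
\end{proof}

Fix such a $b$. By negating variables we may assume that $b$ is the
all-zero assignment, so that $O(\alpha)$ is the set of variables that
$\alpha$ sets to $1$. Note that $|A(\alpha)|\leq r^{24}$ for admissible
$\alpha$.

From each weak clause keep $\kappa$ positive literals, and from each other
clause keep $\kappa$ negative literals. This gives a linear $\kappa$-CNF
formula $G$. A term that falsifies a clause of $F$ also falsifies a clause
of $G$.

\subsection{Alive Terms}

Call $\alpha\in\cA$ {\em alive} if it is admissible and extends to an
assignment $\sigma$ of $A(\alpha)$ such that
\begin{itemize}
\item $\sigma$ falsifies no clause of $G$;
\item the set $P$ of variables that $\sigma$ sets to $1$ is light and
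  contained in $O(\alpha)\cup X(\alpha)$.
\end{itemize}
The empty term is alive, since for it $H$, $X$ and $A$ are all empty. A
term that falsifies a clause of $F$ is not alive.

For the next two lemmas, fix an alive term $\alpha$ together with $\sigma$
and $P$. Extend $\sigma$ to $A(\alpha)^+$ by zeros, and call the result
$\rho$.

\begin{lemma}\label{lemma-restriction}
  A clause of $G$ that is not satisfied by $\rho$ has at most one variable
  in $\dom(\rho)$.
\end{lemma}

\begin{proof}
  Suppose it has two. If the clause is positive, it comes from a weak
  clause. By (\ref{eq-closed}) all its variables lie in $X(\alpha)$, so
  $\sigma$ falsifies it. If the clause is negative, the two variables are
  set to $1$ and hence lie in $A(\alpha)$. Then all its variables lie in
  $A(\alpha)^+$. They must all be set to $1$, so they lie in $A(\alpha)$,
  and again $\sigma$ falsifies the clause. Both cases contradict the choice
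  of $\sigma$.
  \qed
\end{proof}

\begin{lemma}\label{lemma-step}
  Let $\alpha'\in\cA$ be consistent with $\rho$ and have at most $r^8$
  variables outside $\dom(\rho)$. Then $\alpha'$ is admissible. If
  $\rho\cup\alpha'$ extends to an assignment of $\dom(\rho)\cup A(\alpha')$
  that falsifies no clause of $G$, then $\alpha'$ is alive.
\end{lemma}

\begin{proof}
  We first show that
  \begin{equation}
    \mbox{$P\cup B$ is light whenever $|B|\leq h$ and
    $B\cap\dom(\rho)=\emptyset$.} \label{eq-light}
  \end{equation}
  Let $Y\subseteq P$ and $B'\subseteq B$. Adding $B'$ to $Y$ at most
  doubles each summand of $\Phi$, and changes only the summands whose term
  has a variable in $B'$. Every $v\in B'$ lies outside $H(\alpha)$, and
  $|X(\alpha)|\leq h$. Hence
  $$ \Phi_v(Y)\leq\Phi_v(O(\alpha)\cup X(\alpha))\leq 2\Phi_v(O(\alpha))\leq 2\cdot 2^r\ . $$
  It follows that
  $$ \Phi(Y\cup B')\leq\Phi(Y)+\sum_{v\in B'}\Phi_v(Y)\leq 2^r(1+2|Y|+2|B'|)\ , $$
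  which proves (\ref{eq-light}).

  We have $O(\alpha')\subseteq P\cup(\dom(\alpha')\setminus\dom(\rho))$. So
  $O(\alpha')$ is light and has at most $W+r^6+r^8\leq 2W$ elements. By
  Lemma~\ref{lemma-reference}(i), $|\alpha'|\leq 8W$. Thus $\alpha'$ itself
  occurs in the sum defining $\Phi$, and
  $$ 2^{|O(\alpha')|/h}\leq\Phi(O(\alpha'))\leq 2^r(1+4W)\leq 2^{2r}\ . $$
  Hence $|O(\alpha')|\leq 2rh<W/4$. Using Lemma~\ref{lemma-reference}(i)
  once more, we get $|\alpha'|<W$. So $\alpha'$ is admissible.

  Now let $\xi$ be an extension as in the statement. Define $\sigma'$ on
  $A(\alpha')$ to agree with $\xi$ on $\dom(\alpha')\cup X(\alpha')$ and to
  be $0$ elsewhere. Then $\sigma'$ extends $\alpha'$, and the set $P'$ of
  its ones is contained in $O(\alpha')\cup X(\alpha')$. The part of $P'$
  inside $\dom(\rho)$ is contained in $P$, and the rest has at most
  $r^8+r^6\leq h$ elements. By (\ref{eq-light}), $P'$ is light.

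  A negative clause of $G$ falsified by $\sigma'$ would be falsified by
  $\xi$, since all ones of $\sigma'$ are ones of $\xi$. A positive clause
  falsified by $\sigma'$ would lie inside $X(\alpha')$ by
  (\ref{eq-closed}), so it would be falsified by $\xi$ as well. Hence
  $\alpha'$ is alive.
  \qed
\end{proof}

\textbf{Proof of Theorem~\ref{main-result}.}
Let $\alpha$ be alive, with $\rho$ as above. By
Lemma~\ref{lemma-restriction}, we can keep $\kappa-1$ unassigned literals
from each clause of $G$ that $\rho$ does not satisfy. This gives a linear
$(\kappa-1)$-CNF formula $G_\alpha$ over the variables outside
$\dom(\rho)$.

For each $\alpha'\in\cA$ that is consistent with $\rho$, look at its part
outside $\dom(\rho)$. If this part has size greater than $r^8$, put it into
$\cB$. Otherwise $\alpha'$ is admissible by Lemma~\ref{lemma-step}, and we
put $A(\alpha')\setminus\dom(\rho)$ into $\cS$. Apply
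Proposition~\ref{prop-approx} to $G_\alpha$, $\cS$ and $\cB$. For a
function $f$ of all the variables, let $\mu_\alpha(f)$ be the value of the
resulting functional on the restriction $f|_\rho$. We claim that
\begin{eqnarray*}
  \mu_\alpha(\alpha) & \geq & 1-\delta\ ,\\
  \mu_\alpha(\alpha') & \geq & -\delta \qquad\mbox{for all $\alpha'\in\cA$,}\\
  \mu_\alpha(\alpha') & = & 0 \qquad\ \ \mbox{for all $\alpha'\in\cA$ that are not alive.}
\end{eqnarray*}
The first line is part (a), because $\alpha|_\rho=1$. If $\alpha'$
contradicts $\rho$ or its restriction went into $\cB$, then
$\mu_\alpha(\alpha')=0$. For the remaining terms, the second line is part
(c). If such a term $\alpha'$ is not alive, then by Lemma~\ref{lemma-step}
every extension of $\rho\cup\alpha'$ to $\dom(\rho)\cup A(\alpha')$
falsifies a clause of $G$. Thus $\alpha'|_\rho$ is a sum of terms with
domain $A(\alpha')\setminus\dom(\rho)$, each of which falsifies a clause of
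$G_\alpha$. Part (b) now gives the third line.

Let $\mu^*$ be the sum of the $\mu_\alpha$ over all alive terms $\alpha$.
It vanishes on the terms of $\cA$ that are not alive, and these include
all terms of $\cA$ that falsify a clause of $F$. For an alive term
$\alpha'$,
$$ \mu^*(\alpha')\geq 1-\delta-2^r\delta>0\ . $$
In particular $\mu^*(1)>0$, and $\mu:=\mu^*/\mu^*(1)$ is the functional we
want.
$\hfill\Box$\\

\textbf{Proof of Corollary~\ref{cor}.}
(i) Consider a refutation with $s<2^{r/3}$ clauses. It involves at most
$ks$ variables. Suppose $C$ is the resolvent of $C'$ and $C''$. Splitting
on the resolved variable gives $[C]=\alpha'+\alpha''$, where $\alpha'$
extends $[C']$ and $\alpha''$ extends $[C'']$. The difference
$[C']-\alpha'$ is a sum of at most $ks$ terms, one for each possible first
disagreement with $\alpha'$, and likewise for $[C'']-\alpha''$. Let $\cA$
consist of all these terms, together with $[C]$ for every clause $C$ of the
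refutation. Then $|\cA|\leq s(3+2ks)<2^r$, and the functional of
Theorem~\ref{main-result} satisfies $\mu([C])\leq\mu([C'])+\mu([C''])$ at
every step. By induction $\mu([C])=0$ for all clauses of the refutation.
For the empty clause this contradicts $\mu(1)=1$.

(ii) Let $\cA$ consist of all terms of size at most $t$. There are at most
$(2n+1)^t<2^r$ of them. Put $\pi_S(\alpha):=\mu(\alpha)$ for
$\dom(\alpha)=S$. The marginals are consistent because $\mu$ is linear.

(iii) Choose two disjoint sets of $k$ vertices in each edge. Shorten the
positive clause to the first set and the negative clause to the second.
The result is a linear $k$-CNF formula, and every Sherali--Adams
refutation of the original formula also refutes it.
$\hfill\Box$

\section{Conclusions and Open Problems}

For large $k$, linearity alone forces Sherali--Adams refutations of a
$k$-CNF formula to have size $2^{2^{\Omega(k)}}$, whatever the size of the
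formula. We made no attempt to optimize the constant. Is the true minimum
$2^{2^{k-o(k)}}$, so that nothing is substantially better than trying all
assignments of the smallest formula?\\

Our functional is nonnegative on terms, and we have not shown that it is
nonnegative on squares of polynomials. Does Theorem~\ref{main-result}
extend to sums of squares, again for formulas of arbitrary size? Does
Theorem~\ref{thm-ns} extend to polynomial calculus?\\

Finally, the question of~\cite{Sch08,Sch10} about an explicit
unsatisfiable linear $k$-CNF formula of singly exponential size is not
answered here. What we can say is that, if such a formula is found, no case
analysis or double counting over singly exponentially many partial
assignments will prove it unsatisfiable.

\end{document}
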